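# When Does the Swap Test for Fractile Graphs Keep Its Level?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sen (2005) proposed to test the equality of two fractile graphs by randomly exchanging responses whose covariates have the same rank. We determine the graphs for which this swap test has the correct asymptotic size. We treat two samples of size $n$, a smooth compactly supported kernel and a common bandwidth of order $n^{-\beta}$, $0<\beta<1/2$. The graph need only lie in $L^q$ for some $q>2$, and the errors satisfy conditional moment bounds. The asymptotic size is correct, inflated but less than one, or equal to one, according as an explicit functional of the fractile group means has zero, finite positive, or infinite upper limit. The criterion depends on neither the kernel nor $\beta$, but it differs for the two statistics in use. For a Pareto graph with tail index strictly between 2 and 4, the separation area gives a valid test, while the squared difference has asymptotic size one. A single jump invalidates both tests. With a fixed bandwidth, both are valid only for constant graphs.

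*AMS (2000) subject classification.* Primary 62G10; secondary 62G08, 62G09, 62G30.

*Keywords and phrases.* Fractile graphs, swap method, concomitants, randomization tests, asymptotic size.

## 1 Introduction: Swapping at Equal Ranks

Mahalanobis (1960) proposed to compare two bivariate populations $(X_1,Y_1)$ and $(X_2,Y_2)$ through their *fractile graphs*
$$m_j(t)=E(Y_j\mid F_j(X_j)=t),\qquad 0<t<1,$$
where $F_j$ is the distribution function of $X_j$. The covariate enters only through its fractile. Households surveyed in one year can therefore be compared with those of another, whatever has happened to prices in between.

Sen (2005) estimated the graphs by kernel smoothing. He measured the distance between the estimates either by the area separating them or by their integrated squared difference, and he suggested a simple way to judge its significance. Order each sample by its covariate, toss a coin for each rank, exchange the two responses of that rank if the coin shows heads, and recompute the distance.

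The idea is that two observations of equal rank sit at the same fractile. In fact their fractiles differ by an amount of order $n^{-1/2}$, and neighbouring ranks are displaced in the same direction. Smoothing preserves this common displacement, whereas independent coin tosses destroy it. For which graphs does this matter?

The answer can be read off from Mahalanobis' fractile groups. Cut $(0,1)$ into $g$ equal parts, and let $\mu_1,\dots,\mu_g$ be the means of the common graph over them. Suppose that the sample sizes are equal, the bandwidth is of order $n^{-\beta}$ with $0<\beta<1/2$, and the kernel and moment conditions of Section 3 hold. Then the test based on the squared difference has the correct asymptotic size if and only if
$$\sum_{j=1}^{g-1}j(g-j)(\mu_{j+1}-\mu_j)^2=o(g^{3/2}).$$
The separation area has a similar, strictly weaker, criterion. In particular, no choice of $\beta$ in this range can repair a test that fails.

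Section 2 describes the test. Section 3 reviews earlier work and states the results, and Section 4 applies them to heavy-tailed, discontinuous, Hölder and monotone graphs. Section 5 contains the proofs.

## 2 The Swap Test for Smooth Fractile Graphs

We observe independent random samples of size $n$ from the two populations. Both $F_1$ and $F_2$ are continuous. Let $Y_{j[i]}$ be the response attached to the $i$th smallest covariate in sample $j$, and put $t_i=i/(n+1)$. For a bandwidth $h$, the estimates are
$$\widehat m_j(t)=\frac1{nh\,\kappa_n(t)}\sum_{i=1}^nK\Big(\frac{t-t_i}{h}\Big)Y_{j[i]}.$$
Here $\kappa_n(t)=(nh)^{-1}\sum_iK((t-t_i)/h)$ for Nadaraya–Watson weights, and $\kappa_n\equiv1$ for Priestley–Chao weights. Our results cover both. The *separation area* and the *squared difference* are
$$T=\int_0^1|\widehat m_1-\widehat m_2|\,dt,\qquad S=\int_0^1(\widehat m_1-\widehat m_2)^2\,dt .$$
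We refer to them as the cases $p=1$ and $p=2$.

Both statistics depend only on the differences $D_i=Y_{1[i]}-Y_{2[i]}$. Swapping replaces $D_i$ by $\xi_iD_i$, where the $\xi_i$ are independent fair signs. The P-value $P_n$ is the conditional probability, given the data, that the swapped statistic is at least the observed one. Under $H_0:m_1=m_2=m$, the *asymptotic size* at nominal level $\alpha\in(0,1)$ is
$$\alpha_p^*=\limsup_{n\to\infty}P(P_n\le\alpha),$$
with the two populations held fixed. We call the test *valid* if $\alpha_p^*\le\alpha$.

Sen (2005) also used unequal sample sizes, unequal bandwidths and the normal kernel. These variants are not covered here.

## 3 Asymptotic Size of the Swap Test

Sen (2005) examined the swap method numerically. Sen and Chaudhuri (2010, 2012) developed fractile regression further, including a bootstrap test for monotone graphs. We know of no earlier analysis of the level of the swap test.

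When the covariate is observed on a common scale, resampling tests for regression curves were justified under smoothness assumptions by Hall and Hart (1990), Härdle and Mammen (1993) and Neumeyer and Dette (2003). Kim, Neykov, Balakrishnan and Wasserman (2022) studied how smoothness controls the level of tests that permute observations with nearby covariates.

Ranking is known to add a term to the variance of root-$n$ statistics, and to upset standard errors and permutation tests that ignore it; see Yang (1981), Seo (2021) and Chetverikov and Wilhelm (2023). Theorem 3.1 below is a result of this kind. It is also known that ranking has no first-order effect on the pointwise kernel estimate of a smooth curve when the bandwidth shrinks (Stute, 1984). Our main result, Theorem 3.2, locates exactly where ranking ceases to be negligible for the swap test.

We use the following conditions.

(C1) $m_1=m_2=m$, and $\int_0^1|m|^q<\infty$ for some $q>2$.

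(D1) The errors $\epsilon_j=Y_j-m(F_j(X_j))$ satisfy $E(\epsilon_j^2\mid X_j)\ge c_0>0$ and $E(\epsilon_j^6\mid X_j)\le C_0<\infty$ almost surely, for $j=1,2$.

(K1) $K$ is a symmetric probability density, twice continuously differentiable on $\mathbb R$ and vanishing outside $[-1,1]$.

(H1) $h=h_n$, where $n^\beta h_n$ is bounded away from $0$ and $\infty$ for some $0<\beta<1/2$.

The errors may be skewed and heteroscedastic, and their laws may differ between the populations.

**Theorem 3.1** *Assume (C1), (D1) and (K1), and keep $h\in(0,1/2)$ fixed. For $p=1,2$ and every $\alpha\in(0,1)$, we have $\alpha_p^*=\alpha$ if $m$ is constant almost everywhere, and $\alpha_p^*>\alpha$ otherwise.*

For shrinking bandwidths, put $\mu_{g,j}=g\int_{(j-1)/g}^{j/g}m$ and $\Psi_p(x)=\min(x^2,|x|^p)$. Define
$$\Lambda_p(g)=\frac1{\sqrt g}\sum_{j=1}^{g-1}\Psi_p\left(\sqrt{\frac{j(g-j)}{g}}\;\big(\mu_{g,j+1}-\mu_{g,j}\big)\right).\tag{1}$$

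**Theorem 3.2** *Assume (C1), (D1), (K1) and (H1). For $p=1,2$ and every $\alpha\in(0,1)$, the following hold.*

*(i) If $\Lambda_p(g)\to0$, then $P_n$ is asymptotically uniform, and $\alpha_p^*=\alpha$.*

*(ii) If $0<\limsup_g\Lambda_p(g)<\infty$, then $\alpha<\alpha_p^*<1$.*

*(iii) If $\limsup_g\Lambda_p(g)=\infty$, then $\alpha_p^*=1$.*

The three cases are exhaustive, and $\Psi_1\le\Psi_2$. This gives the next statement at once.

**Corollary 3.3** *Under the conditions of Theorem 3.2, the validity of either test depends on $m$ alone. It does not depend on the level, the kernel, the bandwidth sequence or the error laws. Whenever the test based on $S$ is valid, so is the test based on $T$.*

Informally, the argument of $\Psi_p$ in (1), with $g\approx1/h$, is the size of the displacement effect at $t=j/g$ relative to the noise in the estimate. A shift $x$ raises the $p$th absolute moment of a standard normal variable by an amount comparable to $\Psi_p(x)$. The sum of these increases competes with the fluctuation $\sqrt g$ of $g$ nearly independent windows.

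## 4 Some Illustrations

Throughout this section we assume $H_0$, (D1), (K1) and (H1), and we write $d_j=|\mu_{g,j+1}-\mu_{g,j}|$.

**Example 1.** *Heavy tails.* Let $Y=X+\epsilon$ with $X$ Pareto of index $\nu>2$, so that $m(t)=(1-t)^{-1/\nu}$. Then $d_{g-i}\asymp g^{1/\nu}i^{-1-1/\nu}$. Using $\Psi_1(x)\le|x|^{2\nu/(\nu+2)}$, we obtain
$$\Lambda_2(g)\asymp g^{2/\nu-1/2},\qquad \Lambda_1(g)=O\big(g^{2/(\nu+2)-1/2}\log g\big).$$
Thus $T$ is valid for every $\nu>2$. The test based on $S$ is valid for $\nu>4$, has inflated size for $\nu=4$, and has asymptotic size one for $2<\nu<4$. This failure occurs even with normal errors and two identical populations.

For the graph $m(t)=1-\log(1-t)$ of Sen (2005, Example 1), we have $\Lambda_2(g)\asymp g^{-1/2}\log g$, so both tests are valid.

**Example 2.** *A jump.* Suppose that $m$ has unequal finite one-sided limits at an interior point, as it may at the eligibility threshold for a subsidy. One of the nearby $d_j$ stays away from zero, so $\Lambda_p(g)\ge c\,g^{(p-1)/2}$ for large $g$. Hence $\alpha_2^*=1$ and $\alpha_1^*>\alpha$. If $m$ has bounded variation, then $\Lambda_1(g)\le\frac12\sum_jd_j$ is bounded, and $\alpha_1^*<1$.

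**Example 3.** *Hölder graphs.* If $m$ is Hölder with exponent $\gamma\le1$, then $\Lambda_2(g)=O(g^{3/2-2\gamma})$. Both tests are therefore valid when $\gamma>3/4$.

This exponent is sharp. For $0<\gamma<1$, take the $\gamma$-Hölder function $m(t)=\sum_{l\ge0}2^{-\gamma l}\sin(2\pi2^lt)$. When $g$ is a power of two,
$$\sum_jd_j\ge g\int_0^1m(t)\,\mathrm{sgn}(\sin\pi gt)\,dt=\frac{2g}{\pi}\Big(\frac g2\Big)^{-\gamma}.$$
Since every $d_j$ is $O(g^{-\gamma})$, a fixed proportion of them exceed $cg^{-\gamma}$. So $\Lambda_1(g)\ge c\sqrt g\,\Psi_1(g^{1/2-\gamma})$. Both tests have inflated size at $\gamma=3/4$, and asymptotic size one below it.

**Example 4.** *Monotone graphs.* Let $m$ be bounded and nondecreasing. Then $T$ is valid if and only if
$$h^{-1/2}\{m(t+h)-m(t-h)\}\to0\quad\text{in }dm\text{-measure on }(0,1)\text{ as }h\to0 .$$
To see this, note that $d_j=\int\lambda_j\,dm$ with $\lambda_j(t)=(1-|gt-j|)_+$. With $v_j=j(g-j)/g^2$,
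$$\Lambda_1(g)=\int\sum_j\lambda_j(t)\sqrt{v_j}\,\min(1,\sqrt{gv_j}\,d_j)\,dm(t).$$
The integrand is at most $\min(1,\sqrt g\{m(t+2/g)-m(t-2/g)\})$. For large $g$, it is at least a positive multiple, depending on $t$, of the same expression with $1/(4g)$ in place of $2/g$. The claim follows by bounded convergence.

Thus $T$ is valid for the Cantor function. It is invalid for the middle-half Cantor function, whose support has dimension $1/2$.

## 5 Proofs

Fix $p$ and write $\Psi=\Psi_p$. The letters $c,C$ denote positive constants. We shall use three elementary properties of $\Psi$.

(P1) $\Psi(\lambda x)\le\lambda^p\Psi(x)$ for $0\le\lambda\le1$, and $\Psi(\lambda x)\le\lambda^2\Psi(x)$ for $\lambda\ge1$.

(P2) The function $x\mapsto\Psi(\sqrt x)$ is concave and subadditive. Hence $E\Psi(Z)\le\Psi(\sqrt{EZ^2})$ and $\Psi(x+y)\le2\Psi(x)+2\Psi(y)$.

(P3) $\Psi$ is within a factor 2 of a convex function, so Jensen's inequality holds for it up to that factor. Applying this with slowly decreasing geometric weights, and using (P1), gives for $b,\delta>0$
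$$\Psi\Big(\sum_{l\ge0}2^{-bl}x_l\Big)\le C_{b,\delta}\sum_{l\ge0}2^{-(pb-\delta)l}\Psi(x_l).$$

Let $U_i$ and $V_i$ be the fractiles of the covariates in the two samples. They are independent uniform variables, and we call them the *design*. Write
$$D_i=\Delta_i+e_i,\qquad \Delta_i=m(U_{(i)})-m(V_{(i)}).$$
Given the design, the $e_i$ are independent and centred, with variances in $[c,C]$ and bounded sixth moments.

For $x\in\mathbb R^n$, put $\hat x(t)=\sum_ik_i(t)x_i$, where $k_i(t)=K((t-t_i)/h)/(\kappa_n(t)\sqrt{nh})$, and let
$$N(x)=h^{-1/2}\int_0^1|\hat x(t)|^p\,dt,\qquad\Theta(x)=h^{-1/2}\int_0^1\Psi(\hat x(t))\,dt .$$
The test compares $N(D)$ with $N(\xi D)$, where products of vectors are taken coordinatewise. For large $n$, both $\kappa_n(t)$ and $\sum_ik_i(t)^2$ lie in $[c,C]$, and $|k_i(t)|\le C(nh)^{-1/2}$.

*5.1. The contribution of the errors.* Normal limits for $L^p$ norms of kernel estimates are classical (Csörgő and Horváth, 1988). The use of two independent randomizations is due to Hoeffding (1952).

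**Lemma 5.1** *Assume the conditions of Theorem 3.2, and let $\xi'$ be an independent copy of $\xi$.*

*(a) There are functions $b_n$ and $\tau_n\in[c,C]$ of the design such that, given the design and uniformly in it,*
$$\tau_n^{-1}\big(N(e)-b_n,\ N(\xi e)-b_n,\ N(\xi'e)-b_n\big)$$
*converges in law to a standard normal vector.*

*(b) We have*
$$c\,\Theta(\Delta)-o_P(1)\le N(D)-N(e)\le C\,\Theta(\Delta)+o_P(1).$$
*The same holds with $\xi D,\xi e,\xi\Delta$ in place of $D,e,\Delta$.*

PROOF. Condition on the design. If $Z$ is a sum of independent centred variables $Z_i$ with total variance $s^2$, then its $L^1$ Wasserstein distance from the centred normal law of variance $s^2$ is at most $Cs^{-2}\sum E|Z_i|^3$ (Chen, Goldstein and Shao, 2011, Chapter 4). For our smoothed errors this bound is $O((nh)^{-1/2})$, which is $o(\sqrt h)$ by (H1).

(a) The vectors $(e_i,\xi_ie_i,\xi_i'e_i)$ are independent, with covariance matrices $\mathrm{Var}(e_i)I_3$. Let $e^\circ$ have independent centred normal coordinates with the same variances as $e$. Let $b_n$ and $\tau_n^2$ be the mean and variance of $N(e^\circ)$. The three statistics have mean exactly $b_n$ if $p=2$. If $p=1$, they have mean $b_n+o(1)$ by the Wasserstein bound.

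Values of the smoothed processes at distance $2h$ or more are independent. Therefore
$$\tau_n^2=h^{-1}\iint_{|s-t|<2h}\mathrm{Cov}\big(|\hat e^\circ(s)|^p,|\hat e^\circ(t)|^p\big)\,ds\,dt\le C .$$
The Hermite expansion of $|x|^p$ has only even terms, and its quadratic term is nonzero. So the covariance above is at least $c$ times the squared correlation of $\hat e^\circ(s)$ and $\hat e^\circ(t)$. Since $K$ is Lipschitz, this correlation exceeds $1/2$ when $|s-t|\le ch$. Hence $\tau_n\ge c$.

The smoothed errors have bounded sixth moments, by Rosenthal's inequality. Apply Lyapunov's theorem along arbitrary sequences of designs and of pairs $(s,t)$. It shows that the covariances of the $p$th absolute powers of the three processes differ by $o(1)$, uniformly, from those for three independent copies of $\hat e^\circ$. Thus the three statistics have covariance matrix $\tau_n^2I_3+o(1)$.

Finally, cut $[0,1]$ into intervals of length between $2h$ and $4h$. Any linear combination of the statistics becomes a sum of order $1/h$ one-dependent terms, each with third absolute moment $O(h^{3/2})$. The central limit theorem for such arrays (Berk, 1973) proves (a).

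(b) Put $G(t)=|\hat e(t)+\hat\Delta(t)|^p-|\hat e(t)|^p$. If $p=2$, then $EG=\hat\Delta^2$ and $\mathrm{Var}\,G\le C\hat\Delta^2$.

If $p=1$, then $|G|\le|\hat\Delta|$ and $G$ is 2-Lipschitz in $\hat e$. So $\mathrm{Var}\,G\le\min(\hat\Delta^2,C)\le C\Psi(\hat\Delta)$. Also, uniformly in $t$,
$$EG(t)=\int_0^{|\hat\Delta(t)|}P(|\hat e^\circ(t)|\le u)\,du+o(\sqrt h),$$
and the integral is comparable to $\Psi(\hat\Delta(t))$.

In both cases the mean of $N(D)-N(e)$ lies between $c\Theta(\Delta)-o(1)$ and $C\Theta(\Delta)+o(1)$. Its variance is at most $4\int\mathrm{Var}\,G\le C\sqrt h\,\Theta(\Delta)$. Its deviation from the mean is therefore $O_P(h^{1/4})(1+\Theta(\Delta))$, which proves the first claim. For the second, condition on $\xi$ as well. □

*5.2. The displacement of the fractiles.* Let $I(t)=[t-2h,t+2h]\cap[0,1]$ and $w(t)=t(1-t)+h$. Let $\tilde m_t$ be $m$ minus its mean over $I(t)$, and let $\sigma_r(t)^r$ be the mean of $|\tilde m_t|^r$ over $I(t)$. We write $\sigma_r(t;s)$ when $h$ is replaced by $s$. Let $K_h=h^{-1}K(\cdot/h)$ and $m_h=K_h*m$, with $m$ extended by zero. Define
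$$B_1(h)=h^{-1/2}\int_0^1\Psi\big(\sqrt{w/h}\,\sigma_1\big)\,dt,\qquad B_2(h)=h^{-1/2}\int_0^1\Psi(\sigma_2)\,dt,$$
$$A(h)=h^{-1/2}\int_{2h}^{1-2h}\Psi(y_h)\,dt,\qquad y_h(t)=\sqrt{h\,t(1-t)}\,|m_h'(t)|.$$
Put $B=B_1+B_2$ and $r_n=(\log n)^2/(h\sqrt n)$.

**Lemma 5.2** *Assume the conditions of Theorem 3.2.*

*(a) $\Theta(\Delta)=O_P(B(h))$ and $\Theta(\xi\Delta)=O_P(B_2(h))$.*

*(b) If $s=s_n\to0$ and $s\sqrt n/\log n\to\infty$, then*
$$\int_0^1\widehat{\xi\Delta}(t)^2\,dt=O_P\Big(\int_0^1\sigma_2(t;s)^2\,dt\Big).$$

*(c) Along any subsequence on which $r_nB(h)=o(A(h))$, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that*
$$\liminf P\{\Theta(\Delta)\ge c_\varepsilon A(h)\}\ge1-\varepsilon .$$

PROOF. Let $F_n(u)=(n+1)^{-1}\#\{i:U_i\le u\}$. Let $E_n$ be the event that $|F_n(u)-u|\le\sqrt{w(u)/n}\,\log n$ for all $u\in[0,1]$, and that the same holds for the second sample. Bernstein's inequality on a grid of mesh $1/n$ gives $P(E_n)\to1$.

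Fix $t$ and put $\phi(u)=K((t-u)/h)$. The two samples have the same set of ranks, so constants cancel. Thus $\sqrt{nh}\,\kappa_n(t)\hat\Delta(t)$ equals $\sum_i\phi(F_n(U_i))\tilde m_t(U_i)$ minus the corresponding sum for the second sample. On $E_n$, for large $n$, Taylor's formula gives
$$\phi(F_n(U_i))=\phi(U_i)+\frac{\phi'(U_i)}{n+1}\sum_{l\ne i}\big(\mathbf 1\{U_l\le U_i\}-U_i\big)+O\Big(\frac{w(t)\log^2n}{nh^2}\Big)\mathbf 1\{U_i\in I(t)\}.$$

The middle term produces a U-statistic with kernel $\phi'(u)\tilde m_t(u)(\mathbf 1\{v\le u\}-u)$. This kernel has mean zero in $v$, and its second moment is at most $Cw\sigma_2^2/h$. Replacing the U-statistic by its Hoeffding projection changes $\kappa_n\hat\Delta$ by a term of mean square at most $Cw\sigma_2^2/(nh^2)$.

For the last term, note that $\sum_i|\tilde m_t(U_i)|\mathbf 1\{U_i\in I(t)\}$ has $L^2$ norm at most $C(nh\sigma_1+\sqrt{nh}\,\sigma_2)$. Altogether,
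$$E\big[(\kappa_n\hat\Delta-L)^2(t);E_n\big]\le Cr_n^2\big\{(w/h)\sigma_1^2+\sigma_2^2\big\}(t),\tag{2}$$
where
$$L(t)=\frac1{\sqrt{nh}}\sum_{i=1}^n\{f_t(U_i)-f_t(V_i)\},\qquad f_t(u)=\phi(u)\tilde m_t(u)+\frac{n-1}{n+1}\int_u^1\phi'\tilde m_t .\tag{3}$$

(a) The integral in (3) is $O(\sigma_1)$, and it is constant in $u$ on each side of $[t-h,t+h]$. Hence $\mathrm{Var}f_t(U_1)\le C(h\sigma_2^2+w\sigma_1^2)$. Together with (2), this gives $E[\hat\Delta^2;E_n]\le C\{(w/h)\sigma_1^2+\sigma_2^2\}$. The first claim follows from (P1) and (P2).

Now let $s$ be as in (b). On $E_n$, for large $n$, both $U_{(i)}$ and $V_{(i)}$ lie within $s$ of $t_i$. Centring $m$ at its local mean gives
$$E\Big[\sum_{i:\,|t_i-t|\le s}\Delta_i^2;\,E_n\Big]\le Cns\,\sigma_2(t;s)^2.\tag{4}$$
Given the design, $\widehat{\xi\Delta}(t)$ has mean square $\sum_ik_i(t)^2\Delta_i^2$. So (4) with $s=h$, and (P2), prove the second claim.

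(b) Integrating (4) over $t$ gives $E[n^{-1}\sum_i\Delta_i^2;E_n]\le C\int\sigma_2(t;s)^2dt$. It remains to note that $\int k_i^2\le C/n$.

(c) Let $2h\le t\le1-2h$. Then $f_t$ vanishes to the right of $t+h$, and equals $-\frac{n-1}{n+1}hm_h'(t)$ to the left of $t-h$. Condition on the second sample and on those $U_i$ that fall in $[t-h,t+h]$. Then $L(t)$ is an affine function of the number of $U_i$ below $t-h$.

This number is conditionally binomial. With probability tending to one, uniformly in $t$, its variance is at least $cnt(1-t)$, so its largest atom is at most $C\{nt(1-t)\}^{-1/2}$. The inequality $|L(t)|<\lambda y_h(t)$ confines it to an interval of length $C\lambda\sqrt{nt(1-t)}$. Therefore, for fixed $0<\lambda<1$ and uniformly in $t$,
$$P\{|L(t)|<\lambda y_h(t)\}\le C\lambda+o(1).$$

By Markov's inequality, with probability at least $1-2C\lambda-o(1)$, the set where $|L|\ge\lambda y_h$ carries at least half of the integral defining $A(h)$. On this event $h^{-1/2}\int\Psi(L)\ge\lambda^2A(h)/2$. By (2), (P1) and (P2),
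$$h^{-1/2}\int\Psi(L)\le C\Theta(\Delta)+O_P(r_nB(h)).$$
Taking $\lambda$ small proves (c). □

*5.3. Comparison of the measures of roughness.* The upper bound $B$ and the lower bound $A$ need not be comparable at a single bandwidth, so we compare them across scales. The Haar expansion and the telescoping of smoothers used below are standard devices for Besov spaces (see Triebel, 1983, for the general theory). Write $\Lambda^{(k)}=\Lambda_p(2^k)$ and $\rho=(p+1)/2$.

**Lemma 5.3** *Assume (C1) and (K1), and let $0<\delta<1/2$.*

*(a) $\Lambda_p(g)\le CB_1(1/g)$, $\ A(h)\le CB_1(h)\le Ch^{-\rho}$ and $B_2(h)\le Ch^{-1/2}$.*

*(b) If $k\ge1$ and $4h\le2^{-k}<8h$, then*
$$B_1(h)\le C\sum_{l\ge0}2^{-(\rho-\delta)l}\Lambda^{(k+l)}+CB_2(h).$$
*For $p=2$, we have $B_2(h)\le C\sum_{l\ge0}2^{-l/2}\Lambda^{(k+l)}$. For $p=1$, uniformly in $M\ge40$,*
$$B_2(h)\le CM^{-1/2}\sum_{l\ge0}2^{-l/2}\Lambda^{(k+l)}+Ch^{-1/2}(Mh)^{1-1/q}.\tag{5}$$

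*(c) If $c2^{-k}\le s_k\le2^{-k}/10$ for all large $k$, then*
$$\Lambda^{(k)}\le C\sum_{l\ge0}2^{-(\rho-\delta)l}A(s_{k+l})+o(1).$$

PROOF. (a) Take $h=1/g$ and $|t-j/g|\le h/2$. Then $|\mu_{g,j+1}-\mu_{g,j}|\le4\sigma_1(t)$ and $j(g-j)/g\le w(t)/h$, which gives the first bound. The others follow from $h|m_h'|\le C\sigma_1$ on $[2h,1-2h]$ and from $\int\sigma_2^2\le C$.

For the rest of the proof, put
$$d_{k,j}=|\mu_{2^k,j+1}-\mu_{2^k,j}|,\qquad z_{k,j}=\sqrt{j(2^k-j)2^{-k}}\;d_{k,j},$$
so that $\sum_j\Psi(z_{k,j})=2^{k/2}\Lambda^{(k)}$.

(b) The interval $I(t)$ lies in a union $Q$ of two adjacent dyadic cells of length $2^{-k}$. Let $J_l$ consist of the $2^{l+1}-1$ indices $j$ for which $j2^{-k-l}$ is interior to $Q$. Expanding $m$ in Haar functions on $Q$ gives
$$\sigma_1(t)\le C\sum_{l\ge0}2^{-l}\sum_{j\in J_l}d_{k+l,j},\qquad\sigma_2(t)^2\le C\sum_{l\ge0}2^{-l}\sum_{j\in J_l}d_{k+l,j}^2.\tag{6}$$
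Each pair $(l,j)$ occurs for a set of $t$ of measure $O(h)$.

If $t(1-t)\ge40h$, then $u(1-u)\ge w(t)/2$ for $u\in Q$, and so
$$z_{k+l,j}\ge c\,2^{l/2}\sqrt{w(t)/h}\;d_{k+l,j},\qquad j\in J_l.\tag{7}$$
For these $t$, (6), (7) and (P3) yield
$$\Psi\big(\sqrt{w/h}\,\sigma_1\big)\le C\sum_l2^{-(p/2+1-\delta)l}\sum_{j\in J_l}\Psi(z_{k+l,j}).$$
For the other $t$, we have $\sqrt{w/h}\,\sigma_1\le7\sigma_2$. Integration gives the bound on $B_1$.

For $p=2$, the bound on $B_2$ follows from (6) and $d_{k,j}^2\le2z_{k,j}^2$.

For $p=1$ and $t(1-t)\ge Mh$, (6), (7), (P1) and (P2) give
$$\Psi(\sigma_2)\le CM^{-1/2}\sum_l2^{-l}\sum_{j\in J_l}\Psi(z_{k+l,j}).$$
This integrates to the first term of (5). The remaining $t$ have measure at most $4Mh$. Since $\int\sigma_2^q\le C$, Hölder's inequality gives the second term.

(c) Write $M_r=m_{s_r}$. Because convolutions commute,
$$M_{r+1}-M_r=(M_{r+1}-K_{s_r}*M_{r+1})-(M_r-K_{s_{r+1}}*M_r).$$
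Consequently
$$|M_{r+1}-M_r|(u)\le\int_{|t-u|\le2^{-r}/10}\big(|M_r'|+|M_{r+1}'|\big)\,dt .$$

Let $2\le j\le2^k-2$, and let $Q_j$ be the interval with centre $j2^{-k}$ and half-length $1.1\cdot2^{-k}$. It lies in $[2s_r,1-2s_r]$ for all $r\ge k$. Since $M_r\to m$ in $L^1$, telescoping gives
$$d_{k,j}\le C\sum_{l\ge0}2^{-l}\int_{Q_j}|M_{k+l}'|.$$
On $Q_j$ we have $t(1-t)\ge cj(2^k-j)4^{-k}$. Hence
$$z_{k,j}\le C\sum_{l\ge0}2^{-l/2}\,\frac1{|Q_j|}\int_{Q_j}y_{s_{k+l}}.$$
Let $\Lambda_\circ^{(k)}$ be $\Lambda^{(k)}$ without its two end terms. Applying (P3) and summing over $j$ gives
$$\Lambda_\circ^{(k)}\le C\sum_{l\ge0}2^{-(\rho-\delta)l}A(s_{k+l}).\tag{8}$$

It remains to treat $j=1$, the other end being symmetric. By (C1), $d_{k,1}\le C2^{k/q}$. For $p=1$ the end term is therefore $o(1)$. For $p=2$, iterate the inequality
$$d_{k,1}\le\tfrac12d_{k+1,1}+d_{k+1,2}+\tfrac12d_{k+1,3}$$
to obtain $d_{k,1}\le\sum_{l\ge1}2^{1-l}(d_{k+l,2}+d_{k+l,3})$. By (P3),
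$$2^{-k/2}d_{k,1}^2\le C\sum_{l\ge1}2^{-(\rho-\delta/2)l}\Lambda_\circ^{(k+l)}.$$
Substituting (8) completes the proof. □

*5.4. Proofs of the theorems.*

PROOF OF THEOREM 3.1. Here $h$ is fixed, and $\kappa_n$ converges uniformly to a positive function $\kappa$. Let $v(u)$ be the sum of the two conditional error variances at fractile $u$.

For almost every design sequence, $\hat e$, $\widehat{\xi e}$ and $\widehat{\xi'e}$ converge jointly in law in $L^2[0,1]$ to independent copies of a nonzero centred Gaussian process $G$, with covariance
$$\frac1{h\kappa(s)\kappa(t)}\int_0^1K\Big(\frac{s-u}h\Big)K\Big(\frac{t-u}h\Big)v(u)\,du .$$
Indeed, the covariances converge by the Glivenko–Cantelli theorem and the strong law, and Lyapunov's theorem applies. Tightness holds because, after multiplication by $\kappa_n$, the processes and their derivatives have bounded mean squares.

The proofs of (2) and of Lemma 5.2(b) apply unchanged to fixed $h$. Since $m\in L^2$, we have $\int\sigma_2(t;s)^2dt\to0$ as $s\to0$. So $\widehat{\xi\Delta}\to0$ in $L^2$, in probability. By (2) and the central limit theorem in $L^2$, $\hat\Delta$ converges in law to a centred Gaussian process $H$. As $\hat\Delta$ is a function of the design, $H$ is independent of $G$.

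The distribution function of $\|G\|_p$ is continuous and strictly increasing on $(0,\infty)$. Let $x_\alpha$ be its upper $\alpha$ point. The asymptotic independence of the two swapped copies implies that the swap distribution of $\|\widehat{\xi D}\|_p$ converges in probability to the law of $\|G\|_p$. Hence
$$P(P_n\le\alpha)\to P(\|G+H\|_p>x_\alpha).$$

The variance of $H(t)$ vanishes exactly when the limit of $f_t$ in (3) is constant almost everywhere. The distributional derivative of that limit is $\phi\,m'$. So $H=0$ if $m$ is constant. Otherwise, take a point $u\in(0,1)$ in the support of $m'$. Then $H(t)$ has positive variance on the nonempty open set of $t\in(0,1)$ where $K((t-u)/h)>0$, so $H\neq0$.

By Anderson's (1955) inequality, $P(\|G+x\|_p>x_\alpha)\ge\alpha$ for every function $x$. The left side tends to one as $\|x\|_p\to\infty$, and a nonzero Gaussian element has unbounded norm. Averaging over $H$ gives strict inequality when $H\ne0$. □

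PROOF OF THEOREM 3.2. Put $R_n=(N(e)-b_n)/\tau_n$, and let $\Phi$ be the standard normal distribution function. By Lemma 5.1(a), $R_n$ is asymptotically standard normal given the design. The conditional distribution function of $(N(\xi e)-b_n)/\tau_n$ given the data has mean tending to $\Phi$ and second moment tending to $\Phi^2$. It therefore converges to $\Phi$ uniformly, in probability.

*Step 1: upper bounds on the size.* If $\Lambda_p(g)\to0$, then $B(h)\to0$ by Lemma 5.3(b), with $M=40$. Lemmas 5.1(b) and 5.2(a) give $P_n=1-\Phi(R_n)+o_P(1)$. This proves (i).

If $\Lambda_p$ is bounded, then so is $B$, and $\Theta(\Delta)=O_P(1)$. By Lemma 5.1(b), $N(\xi D)\ge N(\xi e)-o_P(1)$, and hence
$$P_n\ge1-\Phi(R_n+C\Theta(\Delta))-o_P(1).$$
Since $\Theta(\Delta)$ is a function of the design, $\liminf P(P_n>\alpha)>0$. Thus $\alpha_p^*<1$.

*Step 2: choice of a subsequence.* Suppose from now on that $\Lambda_p(g)\not\to0$. By (H1), there are $n_k\to\infty$ such that $s_k=h_{n_k}$ satisfies the hypothesis of Lemma 5.3(c). Put $A_k=A(s_k)$. Parts (c), (b) and (a) of that lemma, in this order, show that $A_k\not\to0$. They also show that $A_k$ is unbounded if $\Lambda_p$ is.

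Let $\theta=\limsup k^{-1}\log_2A_k$, which lies in $[0,\rho]$. Choose a subsequence along which
$$A_k=s_k^{-\theta+o(1)},\qquad A_k\to A_\infty:=\limsup_jA_j\in(0,\infty].\tag{9}$$
If $\theta>0$, any subsequence attaining $\theta$ will do. If $\theta=0$, take one attaining $A_\infty$.

Lemma 5.3 now gives $\Lambda^{(k)}\le2^{(\theta+o(1))k}$ as $k\to\infty$ through all integers, and then
$$B(h)\le h^{-\theta-o(1)}\qquad\text{as }h\to0.\tag{10}$$
Here we use the series for $\Lambda^{(k)}$ and $B_1$, with small $\delta$, when $\theta<\rho$, and the series for $B_2$ when $\theta<1/2$. In the remaining cases the bounds in part (a) suffice.

By (H1), $r_n$ is at most a fixed positive power of $h$ for large $n$. So (9) and (10) show that Lemma 5.2(c) applies along the subsequence.

*Step 3: the swap distribution misses the displacement.* We claim that, for some $\eta>0$,
$$\Theta(\xi\Delta)=O_P(h^{-\theta+\eta}).\tag{11}$$
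There are four cases.

If $\theta>1/2$, use Lemma 5.2(a) and $B_2(h)\le Ch^{-1/2}$.

If $\theta<1/2$ and $p=1$, use Lemma 5.2(a) and (5) with $M=h^{-\varepsilon}$. Take $\varepsilon>0$ so small that $(1-\varepsilon)(1-1/q)>1/2$.

If $\theta<1/2$ and $p=2$, take $s=h^{1+\varepsilon}$ with $\varepsilon>0$ and $\beta(1+\varepsilon)<1/2$. Lemma 5.2(b) and (10) give
$$\Theta(\xi\Delta)=O_P\big(\sqrt{s/h}\,B_2(s)\big)=O_P\big(h^{-\theta+\varepsilon(1/2-\theta)-o(1)}\big).$$

If $\theta=1/2$, then (10) and $|x|\le1+\Psi(x)$ give $\int\sqrt{w/h}\,\sigma_1\le h^{-o(1)}$. Use this where $w\ge\sqrt h$, and the Cauchy–Schwarz inequality elsewhere, to get $\int\sigma_1\le h^{1/4-o(1)}$. By Hölder's inequality and (C1),
$$\int\sigma_2^2\le\Big(\int\sigma_1\Big)^{(q-2)/(q-1)}\Big(\int\sigma_q^q\Big)^{1/(q-1)}=O(h^\eta)$$
for some $\eta>0$. So $B_2(h)=O(h^{-1/2+\eta})$, and Lemma 5.2(a) again gives (11).

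*Step 4: lower bounds on the size.* Along the subsequence, (9) and (11) give $\Theta(\xi\Delta)=o_P(A_k)$. On the other hand, $\Theta(\Delta)\ge c_\varepsilon A_k$ with probability at least $1-\varepsilon-o(1)$.

Suppose that $A_\infty=\infty$. By Lemma 5.1, $N(\xi D)-b_n=o_P(A_k)$, while $N(D)-b_n\ge c_\varepsilon'A_k$ with probability at least $1-\varepsilon-o(1)$. As $\varepsilon$ is arbitrary, $P_n\to0$ in probability along the subsequence. So $\alpha_p^*=1$, which proves (iii).

Suppose that $A_\infty<\infty$. Then $\Theta(\xi\Delta)=o_P(1)$, and Lemma 5.1(b) gives
$$P_n\le1-\Phi(R_n+c\,\Theta(\Delta))+o_P(1).$$
The variable $\Theta(\Delta)$ is a nonnegative function of the design. For large $k$ it exceeds a positive constant with probability at least $1/2$. Hence, for some $c'>0$,
$$\alpha_p^*\ge\tfrac12\alpha+\tfrac12\big\{1-\Phi\big(\Phi^{-1}(1-\alpha)-c'\big)\big\}>\alpha .$$
Together with Step 1, this proves (ii). □
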